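# A One-Lemma Convergence Proof for Normalized/Clipped SGD with Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang, Chen and Liu bound the gradient norm reached by two private optimizers, DP-NSGD and DP-SGD, on non-convex $(L_0,L_1)$-smooth objectives with almost surely bounded affine gradient noise. We give one short proof for both algorithms. It rests on a one-sided estimate for the rescaled gradient, valid at every gradient size, and ends with Jensen's inequality. We recover their bounds, including the rate $\mathcal O\big(\sqrt[4]{d\log(1/\delta)/(N^2\epsilon^2)}\big)$ and the explicit non-vanishing term for normalization, with the same learning rates. Their printed statements need two corrections concerning what the constant may depend on, and we show by examples that both are necessary.

## 1 Introduction

A model trained on sensitive records can reveal them, and differential privacy limits how much any one record can affect the result. The underlying optimization problem is to minimize privately the empirical risk

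$$f(x)=\frac1N\sum_{i=1}^N\ell(x,\xi_i),\qquad x\in\mathbb R^d .$$

The standard method is DP-SGD [2]. It multiplies each per-sample gradient $g$ by $\min\{1,c/\|g\|\}$, averages over a mini-batch, adds $\mathcal N(0,c^2\sigma^2I_d)$ noise, and takes a step with learning rate $\eta$. The normalized variant DP-NSGD [1, 3] uses the factor $1/(r+\|g\|)$ and noise $\mathcal N(0,\sigma^2I_d)$.

Both factors are correlated with $g$, so the update is biased. Yang et al. [1, Theorems 3.2 and 3.4] give convergence guarantees that account for this bias, even when the smoothness and the sampling noise grow with the gradient norm. Their argument uses eleven lemmas and treats the two algorithms separately. For each, it expands the second-order term into four pieces, bounds them by cases, and partitions the iterations according to the size of the gradient.

None of these divisions is needed. We compare the random factor with its smallest possible value. The excess is nonnegative, so it can only hurt on samples that point against the true gradient. The resulting loss is a difference of two squares for normalization, and zero for clipping.

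This paper contributes the following.

- We prove one explicit bound for both algorithms (Theorem 3.1). The whole proof is in Section 3.3 and quotes no earlier convergence result or lemma.
- We obtain the two theorems of [1] and their privacy-utility corollaries by substituting parameters. This also closes a gap in the derivation of the $\mathcal O(\tau_0^2/r)$ term in [1].
- We show that the printed bounds cannot be uniform in the initial gap $D_f$, nor in $r$ and $c$ when $L_1=0$. Apart from these two forced corrections, nothing is weakened.

Section 2 fixes the setting, Section 3 states and proves the result, and Section 4 concludes. The appendices contain the substitutions and the two examples.

**Table 1.** The closest proofs. The parameters $L_1$ and $\tau_1$ are defined in Section 2.2.

| Proof | Operators | Allows $L_1,\tau_1>0$ | Structure |
|---|---|---|---|
| Yang et al. [1] | both, separately | yes | eleven lemmas, iterations partitioned |
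| Xia et al. [4] | a modified normalization | yes | follows the scheme of [1] |
| Mukherjee and Liu [5] | clipping | no | bounds the norm of the bias |
| This paper | both, together | yes | one lemma, then Jensen's inequality |

## 2 Problem Setup

### 2.1 Notations

The norm is Euclidean and $t_+=\max\{t,0\}$. We write $\mathbb E_k$ for expectation given the history up to the iterate $x_k$. The batch size is $B$, the number of iterations is $T$, and $V=d\sigma^2$ with $\sigma>0$.

### 2.2 Assumptions on Smoothness and Variance

We use the two assumptions of [1]. Let $L(t)=L_0+L_1t$, where $L_0,L_1\ge0$ are not both zero.

**Assumption 2.1.** The function $f$ is continuously differentiable, $D_f=f(x_0)-\inf f$ is finite, and for all $x,y$,
$$\|\nabla f(x)-\nabla f(y)\|\le L(\|\nabla f(x)\|)\,\|x-y\|.$$

Integrating along the segment from $x$ to $y$ gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12L(\|\nabla f(x)\|)\,\|y-x\|^2. \tag{1}$$

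**Assumption 2.2.** There are $\tau_0>0$ and $0\le\tau_1<1$ such that, given the past, each per-sample gradient $g$ drawn at $x$ has mean $\nabla f(x)$ and almost surely satisfies
$$\|g-\nabla f(x)\|\le\tau_0+\tau_1\|\nabla f(x)\|.$$

We need no independence within a batch, so sampling without replacement is covered.

### 2.3 More Related Works

**Private optimization:** Bu et al. [3] proposed normalization concurrently with [1] and analyze it under symmetric noise. Koloskova et al. [6] treat arbitrary clipping thresholds under bounded variance, where a non-vanishing bias is unavoidable.

The shortest related argument we know is that of Mukherjee and Liu [5], for clipping with $L_1=\tau_1=0$. With $s=\|\nabla f\|$, they bound the norm of the clipping error and obtain an expected inner product of at least $s^2-s(s+\tau_0-c)_+$. When $\tau_1>0$, the same calculation gives $s(c-\tau_0-\tau_1s)$ for large $s$, which is negative. It therefore does not give the theorems of [1].

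**Non-convex stochastic optimization:** Several of our ingredients are known.

- Summing a descent inequality is the standard method of [7].
- Replacing a random denominator by a predictable one is familiar from the analysis of AdaGrad-Norm [8]. Our particular denominator for normalization already occurs in [1, Lemma A.3], as does the observation that all samples point the right way when the gradient is large.
- A single progress measure, $\min\{s^2,cs\}$, is used in [5, 9]. Its smooth counterpart $s^2/(a+s)$ appears, up to scaling, in deterministic analyses such as [10].
- Bounds consisting of a square-root term and a linear term appear in [6].

What we add is the estimate in Lemma 3.4 and the observation that its denominator also controls the whole second-order term.

## 3 Normalized and Clipped SGD as One Iteration

### 3.1 Algorithms

After rescaling the clipped gradient by $1/c$, as in [11], both algorithms read

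$$x_{k+1}=x_k-\gamma(u_k+z_k),\qquad u_k=\frac1B\sum_{i=1}^B\frac{g_k^{(i)}}{\nu(\|g_k^{(i)}\|)}. \tag{2}$$

Here $z_k\sim\mathcal N(0,\sigma^2I_d)$ is independent of the past and of the batch. The table gives $\nu$ and $\gamma$, and defines a scale $a$ and a bias level $\beta$. The restrictions on $r$ and $c$ are those of [1] and are assumed throughout.

| | $a$ | $\nu(t)$ | $\gamma$ | $\beta$ |
|---|---|---|---|---|
| DP-NSGD, $r>\tau_0$ | $r$ | $a+t$ | $\eta$ | $\dfrac{\tau_0^2}{(1-\tau_1^2)\,r}$ |
| DP-SGD, $c>\dfrac{2\tau_0}{1-\tau_1}$ | $c$ | $\max\{a,t\}$ | $c\eta$ | $0$ |

In both rows $a>\tau_0$, the functions $\nu(t)$ and $t/\nu(t)$ are nondecreasing, and $\max\{a,t\}\le\nu(t)\le a+t$. We put $K=L(a+\tau_0)$.

### 3.2 Convergence Guarantee of Both Algorithms

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\gamma>0$ satisfy*

$$\gamma K\le\frac a{12},\qquad \gamma L_1V\le\frac1{24}. \tag{3}$$

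*Then, for either algorithm and every $T\ge1$,*

$$\mathbb E\Big[\min_{0\le k<T}\|\nabla f(x_k)\|\Big]\le\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(x_k)\|\le\sqrt{a\Delta}+\Delta,$$

*where*

$$\Delta=\frac{6D_f}{\gamma T}+3\gamma KV+\frac{27\gamma L(\tau_0)\tau_0^2}{a^2}+\frac{6\beta^2}{a}.$$

Both learning rates prescribed in [1] become $\gamma=\sqrt{2/(KTV)}$. For this choice, (3) is equivalent to

$$T\ge T_0:=\max\Big\{\frac{288K}{a^2V},\ \frac{1152L_1^2V}{K}\Big\}.$$

The requirement on $T$ in [1] implies this one (Appendix A.1). Denote the non-vanishing term of [1] by

$$F=\frac{8(r+2\tau_0)\tau_0^2}{r(r+\tau_0)(1-\tau_1)^3}\ \text{ for DP-NSGD},\qquad F=0\ \text{ for DP-SGD}.$$

**Corollary 3.2** (Theorems 3.2 and 3.4 of [1]). *Under Assumptions 2.1 and 2.2, let $\gamma=\sqrt{2/(KTV)}$ and $T\ge T_0$. Then*

$$\mathbb E\Big[\min_{0\le k<T}\|\nabla f(x_k)\|\Big]\le C\left(\sqrt[4]{\frac{(D_f+1)^2a^3d\sigma^2}{T}}+\sqrt[4]{\frac1{Ta^2Kd\sigma^2}}\right)+F. \tag{4}$$

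*If $T\ge(D_f+1)^2V/a$, then $C$ depends only on $(\tau_0,\tau_1,L_0,L_1)$. Otherwise it may also depend on $D_f$.*

For $L_1>0$ we have $a^2K\ge L_1a^2(a+\tau_0)\ge L_1a^3$, so (4) gives both inequalities as displayed in [1]. The corollary differs from the printed statements in two ways.

1. In [1], neither $C$ nor the threshold on $T$ depends on $D_f$. One of them must (Example B.1), and the corollary offers both options.
2. In [1], the factor $K$ in the second term is replaced by $r$ or $c+\tau_0$, although the proofs there retain $K$. For $L_1=0$, this replacement forces $C$ to depend on $a$ (Example B.2).

We next insert the noise level that [1, Lemma 3.1] prescribes for $(\epsilon,\delta)$-privacy. The privacy accounting is a separate result, which we neither use nor reprove. The following holds for any constant $c_2>0$.

**Corollary 3.3** (Corollaries 3.3 and 3.5 of [1]). *In Corollary 3.2, let $\sigma=c_2B\sqrt{T\log(1/\delta)}/(N\epsilon)$, and suppose that $T\ge N^2\epsilon^2/\big(c_2^2B^2\sqrt{a^5K}\,d\log(1/\delta)\big)$. Then*

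$$\mathbb E\Big[\min_{0\le k<T}\|\nabla f(x_k)\|\Big]\le C'\sqrt[4]{\frac{d\,a^3\log(1/\delta)}{N^2\epsilon^2}}+F,$$

*where $C'$ depends only on $(\tau_0,\tau_1,L_0,L_1,D_f,B,c_2)$.*

For $L_1>0$, the quantity $\sqrt{a^5K}$ has order $a^3$, as in [1]. The second condition in (3) becomes the sample-size requirement $N\ge24c_2BL_1\epsilon^{-1}\sqrt{2d\log(1/\delta)/K}$.

### 3.3 Proof of the Guarantee

Fix a point $x$ and write

$$v=\nabla f(x),\qquad s=\|v\|,\qquad \rho=\tau_0+\tau_1s,\qquad H=\nu(\rho+s).$$

Every sample at $x$ has $\|g\|\le\rho+s$, so $H$ is an upper bound for every denominator in (2).

**Lemma 3.4.** *A per-sample gradient $g$ at $x$ satisfies*
$$\mathbb E\,\frac{\langle v,g\rangle}{\nu(\|g\|)}\ge\frac{s^2-\beta s}{H}.$$

*Proof.* The excess weight $w=H/\nu(\|g\|)-1$ lies in $[0,(H-a)/a]$. Also $\mathbb E\langle v,g\rangle=s^2$, and $\langle v,g\rangle\ge s^2-s\rho\ge-s(\rho-s)_+$. Hence

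$$H\,\mathbb E\,\frac{\langle v,g\rangle}{\nu(\|g\|)}=s^2+\mathbb E\big[w\langle v,g\rangle\big]\ge s^2-s\,\frac{(\rho-s)_+(H-a)}a .$$

It remains to check that $(\rho-s)(H-a)\le a\beta$ when $\rho>s$. For normalization, since $\tau_0=\rho-\tau_1s$,

$$(\rho-s)(H-a)=\rho^2-s^2=\frac{\tau_0^2-(s-\tau_1\rho)^2}{1-\tau_1^2}\le a\beta .$$

For clipping, $s<\rho$ gives $(1-\tau_1)\rho\le\tau_0$. Thus $\rho+s<2\rho<c$, and $H=a$. ∎

*Proof of Theorem 3.1.* All expectations below are finite, because $\nabla f$ grows at most linearly and the iterates have finite second moments. For $t\ge0$ define

$$\psi(t)=\frac{t^2}{a+t}=t-a+\frac{a^2}{a+t}.$$

The second expression shows that $\psi$ is convex and that $t\le a+\psi(t)$.

Take $x=x_k$. From $\max\{a,s\}\le H\le a+\tau_0+2s\le2(a+s)$ we get

$$\frac{L(s)}H\le\frac{L_0}a+L_1\le\frac Ka,\qquad \frac{s^2}H\ge\frac{\psi(s)}2. \tag{5}$$

Since $t/\nu(t)$ is nondecreasing, $\|u_k\|\le(\rho+s)/H$. Moreover $\mathbb E_k\|u_k+z_k\|^2=\mathbb E_k\|u_k\|^2+V$. So (1) and Lemma 3.4 give

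$$\frac{s^2}H\le\frac{f(x_k)-\mathbb E_kf(x_{k+1})}\gamma+\frac{\beta s}H+\frac{\gamma L(s)(\rho+s)^2}{2H^2}+\frac{\gamma L(s)V}2. \tag{6}$$

We bound the last three terms using, in turn, $\beta s\le s^2/4+\beta^2$, then $\rho+s\le3\max\{s,\tau_0\}$, then $s\le a+\psi(s)$. Together with (3) and (5), these give

$$
\begin{aligned}
\frac{\beta s}H&\le\frac14\cdot\frac{s^2}H+\frac{\beta^2}a,\\
\frac{\gamma L(s)(\rho+s)^2}{2H^2}&\le\frac{9\gamma}2\cdot\frac{L(s)s^2+L(\tau_0)\tau_0^2}{H^2}\le\frac38\cdot\frac{s^2}H+\frac{9\gamma L(\tau_0)\tau_0^2}{2a^2},\\
\frac{\gamma L(s)V}2&\le\frac{\gamma V}2\big(K+L_1\psi(s)\big)\le\frac{\psi(s)}{48}+\frac{\gamma KV}2 .
\end{aligned}
$$

Insert these in (6) and move the terms containing $s$ to the left. By (5), the left side is then $\frac38\cdot\frac{s^2}H-\frac{\psi(s)}{48}\ge\frac{\psi(s)}6$. Therefore

$$\frac{\psi(\|\nabla f(x_k)\|)}6\le\frac{f(x_k)-\mathbb E_kf(x_{k+1})}\gamma+\frac{\gamma KV}2+\frac{9\gamma L(\tau_0)\tau_0^2}{2a^2}+\frac{\beta^2}a .$$

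Take expectations and average over $k<T$. The differences of $f$ sum to at most $D_f$. By Jensen's inequality, $S=\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|$ satisfies $\psi(S)\le\Delta$. This says $S^2\le\Delta S+a\Delta$, so $S\le\sqrt{a\Delta}+\Delta$. ∎

### 3.4 On the Bias from Normalization

The error $\beta s/H$ in Lemma 3.4 keeps a factor $s$, so the lower bound is positive as soon as $s>\beta$. This is where the order $\tau_0^2/r$ comes from.

In [1, Lemma A.3], the corresponding error is bounded by a constant of order $\tau_0^3/r^2$ and compared with $s^2/r$. The square root in the final step of that proof then produces a term of order $\tau_0^{3/2}/\sqrt r$. This term is omitted there, although it exceeds $F$ for large $r$. Corollary 3.2 shows that the announced term $F$ is nevertheless correct.

## 4 Concluding Remarks

For this analysis, clipping and normalization differ only in the product $(\rho-s)_+(H-a)$. Once it is bounded, a single descent inequality covers every iteration of both algorithms. The proof also bounds the average gradient norm, and it uses only the mean and second moment of the added noise. It does rely on the almost sure bound in Assumption 2.2. Under a variance bound alone, clipping has a non-vanishing bias [6].

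## A Proofs for the Corollaries

We use twice the inequality $K/a\le L_0/\tau_0+2L_1$, which follows from $a>\tau_0$.

### A.1 The Conditions of [1] Imply (3)

In [1], $T$ is taken large enough for $\eta$ to satisfy the conditions of Lemma B.1 or C.1 there, with $\alpha=\alpha_0$.

For DP-NSGD, $1/\alpha_0=2r/\tau_0+4/(1-\tau_1)\ge6$, and the conditions give
$$\gamma L_0\le\frac{(r-\tau_0)\alpha_0}4,\qquad\gamma L_1\le\frac{\alpha_0}4,\qquad\gamma L_1V\le\frac{\alpha_0}6 .$$
Hence $\gamma K\le\alpha_0r/2\le r/12$ and $\gamma L_1V\le1/36$.

For DP-SGD, $1/\alpha_0=c/\tau_0+2/(1-\tau_1)\ge4$, and with $\gamma=c\eta$ the conditions give
$$\gamma\Big(\frac{L_0}{\tau_0}+2L_1\Big)\le\frac{\alpha_0}4,\qquad\gamma L_1V\le\frac{\alpha_0}6 .$$
Hence $\gamma K\le c/16$ and $\gamma L_1V\le1/24$.

### A.2 Substituting the Parameters

*Proof of Corollary 3.2.* Let $P$ and $Q$ be the first and second fourth roots in (4). Since $\gamma KV=2/(\gamma T)$, we have $\Delta=\Delta_1+\Delta_2+\Delta_3$ with

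$$\Delta_1=\frac{6(D_f+1)}{\gamma T},\qquad\Delta_2=\frac{27\gamma L(\tau_0)\tau_0^2}{a^2},\qquad\Delta_3=\frac{6\beta^2}a .$$

By subadditivity of the square root, it suffices to bound each $\sqrt{a\Delta_j}+\Delta_j$. Substituting $\gamma$ gives

$$a\Delta_1=\sqrt{18K/a}\;P^2,\qquad a\Delta_2=27\sqrt2\,L(\tau_0)\tau_0^2\,Q^2 .$$

By (3), $\Delta_2\le9a/4$, so $\Delta_2\le\frac32\sqrt{a\Delta_2}$. For clipping, $\Delta_3=0$. For normalization, put $q=\tau_0/r<1$. Then $\sqrt6+6q^2\le8+4q\le8(1+2q)/(1+q)$, so

$$\sqrt{a\Delta_3}+\Delta_3\le\frac{(\sqrt6+6q^2)\,\tau_0^2}{r(1-\tau_1)^2}\le F .$$

Theorem 3.1 now bounds the left side of (4) by

$$C_0\big(P+P^2/a+Q\big)+F,\qquad C_0=C_0(\tau_0,\tau_1,L_0,L_1).$$

If $T\ge(D_f+1)^2V/a$, then $P\le a$, and (4) holds with $C=2C_0$.

Otherwise $P>a>\tau_0$, and the initial point already suffices. Let $s_0=\|\nabla f(x_0)\|$, which we may assume positive. Taking $x=x_0$ and $y=x_0-\nabla f(x_0)/L(s_0)$ in (1) gives $s_0^2\le2D_fL(s_0)$. Hence $s_0\le\sqrt{2L_0D_f}+2L_1D_f$, and (4) holds with $C=(\sqrt{2L_0D_f}+2L_1D_f)/\tau_0$. ∎

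*Proof of Corollary 3.3.* The condition on $T$ says $a^5KV^2\ge1$, so $Q\le P$. The choice of $\sigma$ gives
$$P=\sqrt{c_2B(D_f+1)}\;\sqrt[4]{\frac{d\,a^3\log(1/\delta)}{N^2\epsilon^2}},$$
and the claim follows from (4). ∎

## B Toy Examples

These examples justify the two corrections in Section 3.2. They play no part in the proofs above.

**Example B.1 (the constant or the threshold must depend on $D_f$).** This is a travel-distance argument, as in [6]. Take $d=\sigma=1$, $a=3$, $f(x)=x^2/2$ with exact gradients, and $x_0=R>0$. The assumptions hold with $L_0=L_1=\tau_0=1$ and $\tau_1=0$.

Suppose that neither $C$ nor the threshold depends on $R$. Fix $T$ above the threshold with $C(27/T)^{1/4}\le1$. Each step has expected length at most $2\gamma$, so the left side of (4) is at least $R-2\gamma T$. The right side is at most $R/\sqrt2+\mathcal O(1)$ as $R\to\infty$, a contradiction.

**Example B.2 (for $L_1=0$, the factor $K$ cannot be replaced by $a$).** Let $\ell(x,\xi)=\|x\|^2/2+\langle\xi,x\rangle$ on the dataset $\{\pm e_1,\dots,\pm e_d\}$, with $B=1$ and $\|x_0\|=1$. Then $\nabla f(x)=x$, $L_0=\tau_0=K=1$ and $L_1=\tau_1=0$.

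Take an integer $a\ge4$ and $\sigma^2=a^{-3}/d$, so that $\gamma=\sqrt{2a^3/T}$. For DP-NSGD choose $T=512a^3$, so that $\gamma=1/16$ meets the step-size conditions of [1]. For DP-SGD choose any $T$ meeting them. In both cases $\gamma\le1$, and $T$ can be fixed independently of $d$. The printed bounds are $\mathcal O(\sqrt\gamma\,a^{-3/4})$. We show that

$$\liminf_{d\to\infty}\ \mathbb E\Big[\min_{k<T}\|x_k\|\Big]\ge m:=\sqrt{\gamma/(4a)}, \tag{7}$$

which contradicts them for large $a$.

Let $\xi$ be the sample drawn at step $k$. Write $x_{k+1}=y-\gamma z_k$, where $y=(1-\lambda)x_k-\lambda\xi$ and $\lambda=\gamma/\nu(\|x_k+\xi\|)\le1/4$. With $\varepsilon_k=|\langle x_k,\xi\rangle|+2|\langle y,z_k\rangle|$,

$$\|x_{k+1}\|^2+\varepsilon_k\ge(1-2\lambda)\|x_k\|^2+\lambda^2\ge\min\{\|x_k\|^2,m^2\}.$$

For the last step, if $\|x_k\|\le1$ then $\lambda\ge\gamma/(2a)=2m^2$, so $\lambda^2\ge2\lambda m^2$. If $\|x_k\|>1$, the middle expression is at least $1/2\ge m^2$. By induction, $\min_{k<T}\|x_k\|^2\ge m^2-\sum_{k<T}\varepsilon_k$.

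Finally, $\mathbb E\|x_k\|\le1+2\gamma T$ uniformly in $d$, and so
$$\mathbb E\varepsilon_k\le d^{-1/2}\,\mathbb E\|x_k\|+2\sigma\big(\mathbb E\|x_k\|+1\big)\longrightarrow0\qquad(d\to\infty).$$
This proves (7).
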